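# Optimal Evaluation Counts for Embedded Ridge Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantity of interest (qoi) computed from a simulation is often a weighted sum of nodal field values, each of which varies along only $r$ directions of a $d$-dimensional input space. Wong, Seshadri, Parks and Girolami bounded the error in the gradient covariance matrix of such a qoi, given accurate ridge directions and exact gradients of the ridge profiles. We remove both requirements and determine the best error attainable from $M$ evaluations of the field. After normalisation it is, up to absolute constants,

$$\min\Big\{1,\ \sqrt{d/M},\ \sqrt{r/M}+r\,(d/M)^{3/2}\Big\}.$$

An adaptive finite-difference algorithm attains this error for every input density and any number of nodes. If the nodes are ridge functions only up to a relative gradient error $\xi$, the optimal error is obtained by replacing $\sqrt{r/M}$ with $\sqrt{(r+d\xi^2)/M}$. We also prove that, for $r\ge2$, every method that observes only the qoi can require polynomially more evaluations.

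## 1. Introduction

A solver for partial differential equations returns much more than the number for which it was run. When asked for the lift of an airfoil, it produces the pressure at every mesh node, and the lift is a weighted sum of these pressures. Many qois have the same form,

$$h(x)=\sum_{i=1}^N\omega_if_i(x),\qquad x\in\mathcal D\subset\mathbb R^d,$$

and a single run delivers all the nodal values $f_1(x),\dots,f_N(x)$. We call such a run a *field evaluation*, and take it as the unit of cost.

Dimension reduction for $h$ commonly starts from the *gradient covariance matrix*

$$C(h)=\mathbb E\big[\nabla h(x)\nabla h(x)^T\big],\qquad x\sim\rho,$$

whose leading eigenvectors span the active subspace. It was studied by Samarov [2] and Constantine et al. [3], and extended to vector-valued functions by Zahm et al. [4]. Wong et al. [1] observed that an individual node is often close to a ridge function $f_i(x)=g_i(W_i^Tx)$, where $W_i\in\mathbb R^{d\times r}$ has orthonormal columns and $r\ll d$. They called such a field an *embedded ridge function*. Since the matrices $W_i$ differ between nodes, $C(h)$ may still have full rank.

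Their main result [1, Theorem 2.1] assumes $|\nabla g_i|\le L$, estimates satisfying $\|\widehat W_i-W_i\|_2\le\eta_M$, and

$$M\ge\frac{2L^2\log(2r)}{\epsilon^2\,\|\mathbb E[\nabla g_i\nabla g_j^T]\|_2}\quad\text{for all }i,j.\tag{1}$$

With $\Lambda=L\sum_i|\omega_i|$, it concludes that an estimate based on $M$ independent samples obeys

$$\mathbb E\|\widehat C(h)-C(h)\|_2\le\Lambda^2(2\eta_M+\epsilon+\epsilon^2).\tag{2}$$

This suggests that the cost is governed by $r$ rather than $d$, but it does not yet count field evaluations. The quantity $\eta_M$ is not bounded, the proof uses exact values of $\nabla g_i$, and (1) cannot hold if one of the cross moments vanishes.

Other available guarantees do not close this gap. Constantine and Gleich [5] and Lam et al. [6] bound the number of *gradient* samples, the latter in terms of an intrinsic dimension. Without an adjoint solver, a gradient costs $d+1$ evaluations, and Monte Carlo averaging then gives an error of order $\Lambda^2\sqrt{d/M}$. Constantine et al. [7] and Eftekhari et al. [8] use fewer differences per point; the Frobenius bound in [8] is of order $d/\sqrt M$, apart from logarithms and bias. Fornasier et al. [9] and Tyagi and Cevher [10] recover the directions of one ridge function under a conditioning assumption, and Zhu et al. [11] treat polynomial profiles. Under a gradient bound alone, $\Lambda^2\sqrt{d/M}$ is the best guarantee from function values that we know of.

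In this paper we find the optimal error, in the worst case over input densities. In particular, for an embedded ridge function, accuracy $\epsilon\Lambda^2$ costs

$$O\big(r/\epsilon^2+d\,(r/\epsilon)^{2/3}\big)$$

field evaluations, with nothing supplied about the directions or the profiles. Our estimator differs from that of [1] in choosing its evaluation points, and we show that independent points cannot give such a guarantee.

Several ingredients are borrowed. Krishnamurthy and Singh [12] complete a low-rank matrix by testing each column against a learned subspace and reading it in full when the test fails. Row-wise least squares from shared Gaussian probes is analysed, for known row subspaces, by Amsel et al. [13] and by Gallmeier and Otto [14]. Sampling according to squared residuals appears in [15, 16]. We combine inverse-probability weighting [17] with a control variate of the kind used in [6]. The determinant argument in Lemma A.1 follows the analysis of online leverage scores in [17a, 18].

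Section 2 gives the algorithm and its guarantee, Section 3 the lower bounds, and Section 4 two examples. The proofs are in the appendices.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $G^+$ for the pseudoinverse. The map $\Pi$ projects onto the closed unit ball. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. A Gaussian matrix has independent standard normal entries.

## 2. Embedded ridge approximation from field values

Let $\mathcal D\subset\mathbb R^d$ be open, let $\rho$ be any probability density on $\mathcal D$ from which we can sample, and fix $1\le r\le d$ and $\xi\in[0,1]$. With $\Lambda=L\sum_i|\omega_i|>0$, we assume the following.

- **(A1)** Each $f_i$ is locally Lipschitz, and $|\nabla f_i|\le L$ almost everywhere.
- **(A2)** There are unknown matrices $W_i\in\mathbb R^{d\times r}$ with orthonormal columns such that
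$$\sum_i|\omega_i|\Big(\mathbb E\big|(I-W_iW_i^T)\nabla f_i\big|^2\Big)^{1/2}\le\xi\Lambda.$$

The exact embedded ridge functions in (2) satisfy these assumptions with $\xi=0$.

### 2.1 Probing the field

Fix a step $\delta>0$ and put $\delta_x=\min\{\delta,\frac12\operatorname{dist}(x,\partial\mathcal D)\}$. The *probe* at $x$ in direction $z\ne0$ is

$$Df_i(x;z)=|z|\,\frac{f_i(x+\delta_xz/|z|)-f_i(x)}{\delta_x}.$$

For a matrix $Z$, the vector $Df_i(x;Z)$ collects the probes along its columns. Once the field is known at $x$, each direction costs one evaluation and serves all nodes. We measure the differencing error by

$$\zeta_i(x)=\sup_{|z|=1}\big|Df_i(x;z)-z^T\nabla f_i(x)\big|,\qquad \zeta=\frac1\Lambda\sum_i|\omega_i|\,(\mathbb E\zeta_i^2)^{1/2}.$$

Since $\zeta_i\le2L$, Rademacher's theorem and dominated convergence give $\zeta\to0$ as $\delta\to0$. If the gradients are $\beta$-Lipschitz, then $\zeta\le\beta\delta/(2L)$.

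### 2.2 Algorithm for covariance computation

Replacing $f_i$ by $\operatorname{sign}(\omega_i)f_i/L$ and $\omega_i$ by $|\omega_i|/\sum_j|\omega_j|$ divides $h$ by $\Lambda$. We therefore describe the algorithm for

$$L=1,\qquad\omega_i\ge0,\qquad\textstyle\sum_i\omega_i=1.\tag{3}$$

In general its output is multiplied by $\Lambda^2$.

Each node keeps a subspace of dimension at most $2r$, within which its gradient is predicted from $O(r)$ probes. Three further probes assess the predictions. A full Jacobian is then computed with a probability that grows with the observed misfit.

> **Algorithm 1. Adaptive embedded covariance estimation.**
>
> Given $r$, $n$ and $\delta$, set $q=\min\{2r,d\}$, $m=2q+1$, $p_0=\min\{1,(r/n)^{2/3}\}$ and $S_1=\dots=S_N=0\in\mathbb R^{d\times d}$. For $t=1,\dots,n$:
>
> 1. Independently draw $x_t\sim\rho$ and Gaussian matrices $Z\in\mathbb R^{d\times m}$ and $Z'\in\mathbb R^{d\times3}$.
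> 2. Let $U_i$ hold $q$ orthonormal leading eigenvectors of $S_i$, with ties broken by a fixed rule. Set
> $$\widehat\gamma_i=U_i(Z^TU_i)^+Df_i(x_t;Z),\qquad\widehat\gamma=\Pi\Big(\sum_i\omega_i\widehat\gamma_i\Big).$$
> 3. Set
> $$R=\sum_i\omega_i\big|Df_i(x_t;Z')-Z'^T\widehat\gamma_i\big|,\qquad p_t=\min\{1,\max\{p_0,R^2\}\},$$
> and draw $B_t\sim\operatorname{Bernoulli}(p_t)$.
> 4. If $B_t=0$, set $Y_t=\widehat\gamma\widehat\gamma^T$.
> 5. If $B_t=1$, compute $\gamma_i=\Pi(Df_i(x_t;I_d))$ and $\gamma=\sum_i\omega_i\gamma_i$. Add $\gamma_i\gamma_i^T/p_t$ to each $S_i$, and set
> $$Y_t=\widehat\gamma\widehat\gamma^T+(\gamma\gamma^T-\widehat\gamma\widehat\gamma^T)/p_t.$$
>
> Return $\widehat C(h)=n^{-1}\sum_tY_t$.

To state the guarantee, define

$$\mathcal R(M)=\min\left\{1,\ \sqrt{\frac dM},\ \sqrt{\frac{r+d\xi^2}{M}}+r\Big(\frac dM\Big)^{3/2}\right\}.$$

**Theorem 2.1.** *Assume (A1) and (A2), and take $\delta$ so small that $\zeta\le1/(5d\sqrt{rn})$. Then Algorithm 1 satisfies*

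$$\mathbb E\|\widehat C(h)-C(h)\|_F^2\le\frac{18\Lambda^4}{n}.\tag{4}$$

*It uses at most $(4r+5)n+dF$ field evaluations, where the number $F\le n$ of full Jacobians obeys*

$$\mathbb EF\lesssim r^{2/3}n^{1/3}+\xi^2n.\tag{5}$$

*Consequently, for every $M\ge1$, at most $M$ evaluations in expectation suffice for*

$$\big(\mathbb E\|\widehat C(h)-C(h)\|_F^2\big)^{1/2}\lesssim\Lambda^2\,\mathcal R(M).\tag{6}$$

*Proof.* See Appendix A. ∎

Compared with (2), the theorem has no term $\eta_M$, needs neither condition (1) nor profile gradients, and controls a stronger norm. It also covers inexact ridges. Their effect is confined to the cost (5), and the algorithm does not need to know $\xi$.

Smoothness affects only the step size. For $\beta$-Lipschitz gradients, any $\delta\le2L/(5\beta d\sqrt{rn})$ will do.

For $\xi=0$ there are three regimes. Up to $M=rd$ the error has the same order as for plain finite differences. It then falls as $r(d/M)^{3/2}$. From $M=\sqrt r\,d^{3/2}$ onwards it is of order $\sqrt{r/M}$, independent of both $d$ and $N$.

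## 3. Limits on the number of evaluations: Lower bounds

We keep the normalisation (3). A *configuration* consists of $\mathcal D$, $\rho$, the weights, and a finite number $\beta$. A field is *admissible* if it satisfies (A1) and (A2) and has $\beta$-Lipschitz nodal gradients.

A *method with budget $M$* knows the configuration, $r$ and $\xi$. It evaluates the field exactly at points of $\mathcal D$, which it may choose adaptively and at random, and it makes at most $M$ evaluations in expectation on every admissible field. For fixed $d$, $r$ and $\xi$, put

$$e(M)=\sup_{\text{configurations}}\ \inf_{\text{methods}}\ \sup_{\text{admissible fields}}\mathbb E\|\widehat C(h)-C(h)\|_2.$$

### 3.1 A matching bound on the error

**Theorem 3.1.** *For all $1\le r\le d$, $\xi\in[0,1]$ and $M\ge1$,*

$$e(M)\asymp\mathcal R(M).$$

*The lower bound holds even if $\rho$ is required to be uniform on a box. The bound $e(M)\gtrsim\min\{1,\sqrt{r/M}\}$ holds even if $\rho$ is any one prescribed density.*

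*Proof.* See Appendix B. ∎

Thus (6) is sharp in all its parameters, in both the spectral and Frobenius norms, and independence of the inputs does not improve it. When $\xi=0$ and $M\ge\sqrt r\,d^{3/2}$, it is sharp for each density separately.

### 3.2 Direct approximation and independent designs

The experiments in [1] favour the embedded approach over *direct* approximation, in which a run reveals only $h(x)$. Let $e_{\rm dir}(M)$ be defined like $e(M)$, but for direct methods. These methods still know that the underlying field is admissible.

**Theorem 3.2.** *For $2\le r\le d$, $\xi=0$ and $M\ge1$,*

$$e_{\rm dir}(M)\gtrsim\min\Big\{1,\ \sqrt{d/M},\ \sqrt r\,d/M\Big\}.$$

*Proof.* See Appendix C. ∎

The next statement explains why Algorithm 1 departs from independent sampling.

**Proposition 3.3.** *Let $N=r=1$ and $\xi=0$. For every density $\rho$ and integer $M\ge1$ there is a finite $\beta$ such that every estimator based on the values at $M$ independent draws from $\rho$ has $\mathbb E\|\widehat C(h)-C(h)\|_2\ge1/40$ on some admissible field.*

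*Proof.* See Appendix D. ∎

## 4. Analytical examples

The test function in [1, Section 4.1] has uniform inputs on $[-1,1]^{10}$ and includes the nodes $\exp(w_2^Tx)$ and $\sin(\pi w_3^Tx)$. If $w_2$ and $w_3$ are distinct coordinate vectors, then $\mathbb E[g_2'g_3']=0$, because $\int_{-1}^1\cos(\pi u)\,du=0$. Condition (1) then fails for every $M$, whereas Theorem 2.1 applies with $r=1$ and $\xi=0$.

For a comparison in high dimension, take $r=2$, $\xi=0$ and target error $d^{-3/4}\Lambda^2$, with $d$ large.

| Approach | Field evaluations |
|---|---|
| Monte Carlo with full finite differences | $O(d^{5/2})$ |
| Every direct method, in the worst case (Theorem 3.2) | $\Omega(d^{7/4})$ |
| Algorithm 1 (Theorem 2.1) | $O(d^{3/2})$ |
| Every method, in the worst case (Theorem 3.1) | $\Omega(d^{3/2})$ |

Keeping the nodal values therefore saves a power of $d$ over every method that discards them.

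## 5. Conclusions

We have determined, up to absolute constants, how accurately the gradient covariance matrix of an exact or approximate embedded ridge function can be computed from $M$ field evaluations. The optimal method needs no guarantee that any particular ridge direction has been identified.

The results concern deterministic solvers that are accurate enough for finite differences, and the constants have not been optimised. The lower bounds that involve $d$ use a box with one long side. Whether those terms are also sharp for a fixed density, such as the uniform density on a cube, is not settled here.

## Appendix A. Proof of Theorem 2.1

We begin with a deterministic lemma on the distance of each vector in a sequence from the leading eigenspace of its predecessors.

**Lemma A.1.** *Let $w_1,\dots,w_k\in\mathbb R^d$ have norm at most $H$, and put $S_t=\sum_{j\le t}w_jw_j^T$. Let $b_t$ be the distance from $w_t$ to the span of $\min\{2r,d\}$ orthonormal leading eigenvectors of $S_{t-1}$. For any $r$-dimensional subspace $\mathcal W$, with $\Gamma=\sum_t\operatorname{dist}(w_t,\mathcal W)^2$,*

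$$\sum_{t=1}^kb_t\le12rH+4\sqrt{k\Gamma}.$$

*Proof.* By scaling we take $H=1$. We may assume $2r<d$, since otherwise every $b_t$ is zero. Fix $\lambda>\Gamma/r$.

If $0\preceq S\preceq S_k$, Ky Fan's principle shows that the eigenvalues of $S$ after the $r$ largest sum to at most $\Gamma<r\lambda$. Hence those after the $2r$ largest are each at most $\lambda$. Writing $\ell_t(\mu)=w_t^T(S_{t-1}+\mu I)^{-1}w_t$, we obtain

$$|(S_{t-1}+\lambda I)^{-1}w_t|^2\ge\frac{b_t^2}{4\lambda^2},\qquad\ell_t(\mu)\ge\frac{b_t^2}{2\mu}\quad(\mu\ge\lambda).\tag{7}$$

*Indices with $\ell_t(\lambda)<1$.* The potential $\Phi(S)=\operatorname{tr}[S(S+\lambda I)^{-1}]$ satisfies $\Phi(0)=0$ and $\Phi(S_k)\le r+\Gamma/\lambda\le2r$. By the Sherman–Morrison formula,

$$\Phi(S_t)-\Phi(S_{t-1})=\frac{\lambda|(S_{t-1}+\lambda I)^{-1}w_t|^2}{1+\ell_t(\lambda)}\ge0.$$

For the present indices this increment is at least $b_t^2/(8\lambda)$, by (7). Their values $b_t^2$ therefore sum to at most $16r\lambda$, and their values $b_t$ to at most $4\sqrt{kr\lambda}$.

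*Indices with $\ell_t(\lambda)\ge1$.* For $u\in(0,1)$ let

$$\mathcal T_u=\{t:\ell_t(\lambda)\ge1,\ b_t>u\},\qquad s=|\mathcal T_u|/r,\qquad\mu=\max\{\lambda,u^2/2\}.$$

Every $t\in\mathcal T_u$ has $\ell_t(\mu)\ge1$. This holds by definition if $\mu=\lambda$, and by (7) otherwise.

Build $S'=\sum_{t\in\mathcal T_u}w_tw_t^T$ in increasing order of $t$. The partial sum preceding $t$ is dominated by $S_{t-1}$, so by the matrix determinant lemma each addition at least doubles $\det(I+S'/\mu)$. On the other hand, the $r$ largest eigenvalues of $S'$ sum to at most $sr$, and the others to at most $r\mu$. The arithmetic–geometric mean inequality gives

$$2^{sr}\le\det(I+S'/\mu)\le(1+s/\mu)^re^r.$$

Since $e(1+2s)\le8\cdot2^{s/2}$ for all $s\ge0$, we deduce $2^s\le e(1+2s)/u^2\le8\cdot2^{s/2}/u^2$. That is, $s\le6+4\log_2(1/u)$. The values $b_t$ for these indices thus sum to

$$\int_0^1|\mathcal T_u|\,du\le(6+4/\ln2)\,r\le12r.$$

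Add the two contributions and let $\lambda\downarrow\Gamma/r$. ∎

We now turn to the algorithm, under (3). Define $\gamma_i(x)=\Pi(Df_i(x;I_d))$ and $\gamma=\sum_i\omega_i\gamma_i$ at every $x$, whether or not they are computed. Put $\tau_i=2\sqrt d\,\zeta_i$ and $\tau=\sum_i\omega_i\tau_i$. As $\Pi$ is non-expansive, almost everywhere we have

$$|\gamma_i|\le1,\qquad|\gamma_i-\nabla f_i|\le\tau_i/2,\qquad|Df_i(x;z)-z^T\gamma_i|\le\tau_i|z|.\tag{8}$$

The step condition and $3\le m\le5r$ give

$$\mathbb E\tau^2\le4d\zeta^2\le\frac1{dmn}.\tag{9}$$

Consider round $t$, and let $\mathbb E_t$ denote expectation given the earlier rounds and $x_t$. With all functions evaluated at $x_t$, set

$$a_i=\operatorname{dist}(\gamma_i,\operatorname{ran}U_i),\quad A_t=\sum_i\omega_ia_i,\quad\Delta_i=\gamma_i-\widehat\gamma_i,\quad Q_t=\sum_i\omega_i|\Delta_i|.$$

Note that $a_i\le\min\{1,|\Delta_i|\}$, and that $A_t$ is fixed under $\mathbb E_t$.

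**Lemma A.2.** *In each round,*

$$\mathbb E_t\big[(p_t^{-1}-1)Q_t^2\big]\le2+6d\tau^2/p_0,\tag{10}$$

$$\mathbb E_tp_t\le p_0+24A_t\,\mathbb E_t\sqrt{p_t}+42dm\tau^2.\tag{11}$$

*Proof.* We drop the index $t$ from $p_t$, $A_t$ and $Q_t$. Let $\chi_i=|Z'^T\Delta_i|/|\Delta_i|$, using a fixed unit vector in place of $\Delta_i$ if it vanishes. Given $Z$, each $\chi_i^2$ is chi-squared with three degrees of freedom, and $\|Z'\|_F^2-\chi_i^2$ is independent of it with mean $3(d-1)$. Hence, given $Z$,

$$\mathbb E\chi_i^2=3,\quad\mathbb E\chi_i^{-2}=1,\quad\mathbb E\big[\chi_i^{-2}\|Z'\|_F^2\big]\le3d,\quad\mathbb P(\chi_i\ge1)\ge\tfrac34.\tag{12}$$

No independence between different $i$ will be needed. By (8), the quantity $R^\circ=\sum_i\omega_i|\Delta_i|\chi_i$ satisfies

$$|R-R^\circ|\le\tau\|Z'\|_F.\tag{13}$$

*Proof of (10).* We may assume $Q>0$. We have $p^{-1}-1\le1/\max\{p_0,R^2\}$, and (13) gives $R^\circ\le\max\{\sqrt{p_0},R\}(1+\tau\|Z'\|_F/\sqrt{p_0})$. By convexity of $u\mapsto u^{-2}$,

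$$(p^{-1}-1)Q^2\le\Big(\frac Q{R^\circ}\Big)^2\Big(2+\frac{2\tau^2\|Z'\|_F^2}{p_0}\Big)\le\sum_i\frac{\omega_i|\Delta_i|}{Q}\,\chi_i^{-2}\Big(2+\frac{2\tau^2\|Z'\|_F^2}{p_0}\Big).$$

Averaging over $Z'$ with (12) proves (10).

*Proof of (11).* The matrix $G=Z^TU_i$ is Gaussian of size $m\times q$. The formula for the mean of an inverse Wishart matrix [19, Appendix A] gives $\mathbb E\|G^+\|_F^2=q/(m-q-1)=1$.

Let $\gamma_i^\perp=(I-U_iU_i^T)\gamma_i$. Then $Z^T\gamma_i^\perp\sim\mathcal N(0,a_i^2I_m)$ is independent of $G$, and by (8),

$$\Delta_i=\big(\gamma_i^\perp-U_iG^+Z^T\gamma_i^\perp\big)-U_iG^+w,\qquad|w|\le\tau_i\|Z\|_F.$$

The two terms in the bracket are orthogonal, so it has mean square $2a_i^2$. The product $\|G^+\|_F\|Z\|_F$ depends only on $Z/\|Z\|_F$, and is therefore independent of $\|Z\|_F$. Its mean square is consequently $\mathbb E\|G^+\|_F^2/\mathbb E\|Z\|_F^{-2}=dm-2$. It follows that

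$$(\mathbb E_t|\Delta_i|^2)^{1/2}\le\sqrt2\,a_i+\sqrt{dm}\,\tau_i.$$

By (12), (13) and Minkowski's inequality, $(\mathbb E_tR^2)^{1/2}\le\sqrt6A+3\sqrt{dm}\,\tau$. Therefore

$$\mathbb E_tp\le p_0+12A^2+18dm\tau^2.\tag{14}$$

In the other direction, $\sum_i\omega_ia_i\mathbf 1\{\chi_i\ge1\}\le\min\{1,R^\circ\}$ and $\sqrt p\ge\min\{1,R\}$. So (12) and (13) give $\mathbb E_t\sqrt p\ge\frac34A-\sqrt{3d}\,\tau$, and hence

$$A\,\mathbb E_t\sqrt p\ge\tfrac12A^2-3d\tau^2.$$

Substituting into (14) and using $m\ge3$ proves (11). ∎

*Proof of (4).* Let $\widetilde C=\mathbb E[\gamma\gamma^T]$. In round $t$,

$$Y_t-\gamma\gamma^T=(B_t/p_t-1)(\gamma\gamma^T-\widehat\gamma\widehat\gamma^T),$$

which has mean zero given everything drawn before $B_t$. Since $x_t$ is independent of the earlier rounds, the matrices $Y_t-\widetilde C$ are martingale differences.

Both $\gamma$ and $\widehat\gamma$ lie in the unit ball, and $|\gamma-\widehat\gamma|\le Q_t$. Thus $\|\gamma\gamma^T-\widehat\gamma\widehat\gamma^T\|_F\le2Q_t$. Using (9), (10) and $np_0\ge1$,

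$$\mathbb E\|Y_t-\widetilde C\|_F^2\le1+4\,\mathbb E\big[(p_t^{-1}-1)Q_t^2\big]\le1+4(2+6/m)\le17.$$

The bias satisfies $\|\widetilde C-C(h)\|_F\le2\,\mathbb E|\gamma-\nabla h|\le\mathbb E\tau\le n^{-1/2}$. Variance and squared bias together are at most $18/n$.

*Proof of (5).* A round costs $m+4\le4r+5$ evaluations, and $d$ more if $B_t=1$. Let $F=\sum_tB_t$. If $n\le r$, then $F\le n\le r^{2/3}n^{1/3}$, so suppose $n>r$.

The conditional mean of $B_t/\sqrt{p_t}$ is $\sqrt{p_t}$. Summing (11) and using (9) therefore yields

$$\mathbb EF\le np_0+42+24\,\mathbb E\sum_t\frac{B_tA_t}{\sqrt{p_t}}.\tag{15}$$

For each node, apply Lemma A.1 to the vectors $\gamma_i(x_t)/\sqrt{p_t}$ from the rounds with $B_t=1$, taking $H=p_0^{-1/2}$ and $\mathcal W=\operatorname{ran}W_i$. These are exactly the vectors from which the algorithm builds $S_i$. For every realisation,

$$\sum_t\frac{B_tA_t}{\sqrt{p_t}}\le\frac{12r}{\sqrt{p_0}}+4\sum_i\omega_i\sqrt{F\Gamma_i},\qquad\Gamma_i=\sum_t\frac{B_t}{p_t}\operatorname{dist}(\gamma_i(x_t),\operatorname{ran}W_i)^2.$$

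The factors $1/p_t$ cancel the effect of selection, so $\mathbb E\Gamma_i=n\,\mathbb E\operatorname{dist}(\gamma_i,\operatorname{ran}W_i)^2$. By (A2) and (8),

$$\sum_i\omega_i(\mathbb E\Gamma_i)^{1/2}\le\sqrt n\,(\xi+\sqrt d\,\zeta)\le\xi\sqrt n+1.$$

With the Cauchy–Schwarz inequality, (15) becomes

$$\mathbb EF\le np_0+42+\frac{288r}{\sqrt{p_0}}+96(\xi\sqrt n+1)\sqrt{\mathbb EF}.$$

The last term is at most $\frac12\mathbb EF+\frac12\,96^2(\xi\sqrt n+1)^2$. Since $np_0=r/\sqrt{p_0}=r^{2/3}n^{1/3}\ge1$, this proves (5).

*Proof of (6).* Take $n=\lfloor c_0/\mathcal R(M)^2\rfloor$ for a small absolute constant $c_0\in(0,1)$. If $n=0$, return the zero matrix, whose error is at most $1\le\mathcal R(M)/\sqrt{c_0}$.

Otherwise (4) gives the stated error, and $\mathcal R(M)<1$. If $\mathcal R(M)=\sqrt{d/M}$, the cost is at most $10dn\le10c_0M$. In the remaining case, $(r+d\xi^2)n\le c_0M$ and $dr^{2/3}n^{1/3}\le c_0^{1/3}M$. By (5), the expected cost is at most $M$ once $c_0$ is small enough. ∎

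## Appendix B. Proof of Theorem 3.1

The upper bound is (6), with the step chosen from $\beta$. For the lower bound we reduce to a problem about linear measurements.

**Lemma B.1.** *Let $v_1,\dots,v_K$ be independent and uniform on the unit sphere of $\mathbb R^\nu$. A procedure adaptively chooses pairs $(k,z)$ and observes $z^Tv_k$, making at most $M$ measurements in expectation. If $K\ge8M/\nu$, its output $\widehat v$ satisfies*

$$\mathbb E\Big|\widehat v-\sum_kv_k\Big|\ge\sqrt K/5.$$

*Proof.* After orthogonalising and discarding redundant measurements, we may assume that the directions applied to each $v_k$ are orthonormal. Let $u_k$ be the component of $v_k$ orthogonal to the directions used on it so far. By induction on the measurements, conditionally on the history and the internal randomness, the $u_k$ are independent. Each is uniform on a centred sphere of known radius at most one in its unmeasured subspace.

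Call a measurement of $v_k$ *early* if at most $\nu/2$ measurements of $v_k$ precede it. An early measurement has conditional mean square at most $2/\nu$, so the expected sum of squares of all early measurements is at most $2M/\nu$. The expected number of vectors measured more than $\nu/2$ times is also at most $2M/\nu$. At termination, therefore,

$$\mathbb E\sum_k(1-|u_k|^2)\le4M/\nu\le K/2.$$

Put $V=|\sum_ku_k|$. Conditional independence and symmetry give $\mathbb EV^2\ge K/2$ and $\mathbb EV^4\le3K^2$. By Hölder's inequality,

$$\mathbb EV\ge(\mathbb EV^2)^{3/2}(\mathbb EV^4)^{-1/2}\ge\sqrt{K/24}.$$

Finally, $\sum_kv_k-\widehat v$ is a known vector plus the conditionally symmetric vector $\sum_ku_k$, so its expected norm is at least $\mathbb EV$. ∎

We use the lemma as follows. Suppose that a family of admissible fields in one configuration is indexed by $(v_1,\dots,v_K)$, with $K=\lceil8M/\nu\rceil$, and that each evaluation can be simulated by at most one measurement. Suppose also that a subvector of the first column of $C(h)$ equals a known vector plus $\frac\kappa K\sum_kv_k$, with $\kappa>0$ known. Then every method with budget $M$ has, on some member of the family,

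$$\mathbb E\|\widehat C(h)-C(h)\|_2\ge\frac{\kappa}{5\sqrt K}.\tag{16}$$

All families below are smooth, with second derivatives bounded uniformly over the family, so a common $\beta$ exists. We write $x=(x_1,y)$.

*Step 1: an arbitrary density.* Choose disjoint open intervals $I_1,\dots,I_K$ with $\mathbb P(x_1\in I_k)=1/K$. Choose smooth $\phi_k$, compactly supported in $I_k$, with $0\le\phi_k\le1$ and $\mathbb E\phi_k(x_1)^2=1/(2K)$.

For $r\ge2$, take $\nu=r-1$, regard $v_k$ as supported on the first $r-1$ coordinates of $y$, and use the single node

$$h(x)=\frac\sigma2\sum_k\phi_k(x_1)\sin\Big(\frac{x_1+v_k^Ty}{\sigma}\Big).$$

It depends on $r$ coordinates, and each value involves at most one $v_k^Ty$. For $x_1\in I_k$ its gradient is $\frac12\phi_k\cos(\cdot)\,(1,v_k)+O(\sigma)$, which has norm at most one for small $\sigma$.

The Riemann–Lebesgue lemma gives $\mathbb E[\phi_k^2\cos^2(\cdot)]\to1/(4K)$ as $\sigma\to0$. The convergence is uniform in $v_k$, because the frequency has norm at least $2/\sigma$. Hence

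$$\mathbb E[\partial_1h\,\nabla_yh]=\frac1{16K}\sum_kv_k+o(1).$$

For $r=1$, take $\nu=1$, so that $v_k=\pm1$, and let $h=\frac\sigma4\sum_k(1+v_k)\phi_k(x_1)\sin(x_1/\sigma)$. In the same way, $C(h)_{11}=\frac1{32K}\sum_k(1+v_k)+o(1)$.

In both cases $K\le17\max\{1,M/r\}$. Taking $\sigma$ small enough to absorb the $o(1)$ term, (16) gives

$$e(M)\gtrsim\min\{1,\sqrt{r/M}\}.\tag{17}$$

This holds for every density, and it settles the case $d=1$.

*Step 2: the terms involving $d$.* Let $d\ge2$, $\nu=d-1$ and $X=\min\{1,\sqrt{d/M}\}$, so that $K\le17/X^2$. Let $\rho$ be uniform on

$$\mathcal D=(0,K)\times\Big(-\frac1{4\sqrt d},\frac1{4\sqrt d}\Big)^{d-1},\tag{18}$$

where $|y|\le1/4$. Fix a smooth $\psi$ with $0\le\psi'\le1$, equal to $0$ on $(-\infty,\frac14]$ and to $\frac14$ on $[\frac34,\infty)$. Put

$$G_k(x)=\psi(x_1-k+1+v_k^Ty).$$

This function equals $0$ for $x_1\le k-1$ and $\frac14$ for $x_1\ge k$. All the values $G_1(x),\dots,G_K(x)$ are therefore determined by one measurement, and at most one of their gradients is nonzero at $x$.

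For $\alpha\in(0,1]$, consider $h=\frac12x_1+\frac\alpha4\sum_kG_k$. Integrating first in $x_1$ gives

$$\mathbb E[\partial_1h\,\nabla_yh]=\frac\kappa K\sum_kv_k,\qquad\kappa=\frac\alpha{32}+\frac{\alpha^2}{16}\int(\psi')^2\ge\frac\alpha{32}.$$

We realise this qoi in two ways.

First, split $\{1,\dots,K\}$ into $J=\lceil K/r\rceil$ groups of size at most $r$. Take the node $x_1$ with weight $\frac12$ and, for each group $I$, the node $\frac12\sum_{k\in I}G_k$ with weight $1/(2J)$. Each node is a ridge function of dimension at most $r$, with gradient of norm at most one on $\mathcal D$. Here $\alpha=1/J$, so (16) gives

$$e(M)\gtrsim\min\{K^{-1/2},rK^{-3/2}\}\gtrsim\min\{X,rX^3\}.\tag{19}$$

Second, if $\xi>0$, take $h$ itself as the only node, with $\alpha=\xi$. Then $|\nabla h|\le1$ and $|\nabla_yh|\le\xi$, so the field is admissible, and

$$e(M)\gtrsim\xi X.\tag{20}$$

If $M<d$, (19) gives $e(M)\gtrsim1$. If $M\ge d$, then $\mathcal R(M)\le\sqrt{r/M}+\xi X+\min\{X,rX^3\}$, and the three terms are covered by (17), (20) and (19). ∎

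## Appendix C. Proof of Theorem 3.2

Keep $\nu=d-1$, $K$, $X$ and the box (18). Split $\{1,\dots,K\}$ into at most $r-1$ nonempty groups of size at most $s=\lceil K/(r-1)\rceil$. We first write the vectors $v_k/\sqrt s$ as averages of vectors that are parallel within each group.

For a group $I$, let $n_I\in[|I|,2|I|)$ be a power of two. Take $|I|$ columns of a Hadamard matrix of order $n_I$, with entries $\varepsilon_{jk}=\pm1$ for $1\le j\le n_I$ and $k\in I$. Put

$$w_{I,j}=\sum_{k\in I}\varepsilon_{jk}v_k,\qquad\bar w_I=\frac1{n_I}\sum_j|w_{I,j}|.$$

Orthogonality of the columns gives $n_I^{-1}\sum_j\varepsilon_{jk}w_{I,j}=v_k$ and $n_I^{-1}\sum_j|w_{I,j}|^2=|I|$. In particular, $0<\bar w_I\le\sqrt s$.

Divide $[0,1)$ into intervals of lengths $|w_{I,j}|/(n_I\bar w_I)$, omitting empty ones. For $\theta$ in the $j$th interval and $k\in I$, set

$$u_k(\theta)=\varepsilon_{jk}\,\frac{\bar w_I}{\sqrt s}\,\frac{w_{I,j}}{|w_{I,j}|}.$$

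Then $|u_k(\theta)|\le1$ and $\int_0^1u_k(\theta)\,d\theta=v_k/\sqrt s$. For each $\theta$, the vectors $u_1(\theta),\dots,u_K(\theta)$ span at most $r-1$ dimensions.

Choose a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le\frac12$, $|\phi'|\le2$ and $\int\phi=\frac14$. Each function

$$H_\theta(x)=\tfrac12x_1+\tfrac12\sum_k\phi(x_1-k+1)\,u_k(\theta)^Ty$$

is a ridge function of dimension at most $r$, with gradient of norm at most one on $\mathcal D$.

The common refinement of the partitions has at most $2K$ intervals. Let $\pi_l>0$ be their lengths and $H_l$ the corresponding functions. Use $N=4K$ nodes of equal weight $1/N$. For each $l$, let $\lceil2K\pi_l\rceil$ of them equal $2K\pi_lH_l/\lceil2K\pi_l\rceil$, and let the remaining nodes vanish. This field is admissible, its weights do not depend on the $v_k$, and its qoi is

$$h=\frac12\int_0^1H_\theta\,d\theta=\frac{x_1}4+\frac1{4\sqrt s}\sum_k\phi(x_1-k+1)\,v_k^Ty.$$

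Each value of $h$ is determined by one measurement. Since $y$ has mean zero and is independent of $x_1$,

$$\mathbb E[\partial_1h\,\nabla_yh]=\frac1{64\sqrt s\,K}\sum_kv_k.$$

Thus (16) applies to direct methods. As $s\le4\max\{1,K/r\}$, we obtain

$$e_{\rm dir}(M)\gtrsim(sK)^{-1/2}\gtrsim\min\{X,\sqrt r\,X^2\},$$

which is the stated bound. ∎

## Appendix D. Proof of Proposition 3.3

Take $K=10M^2$, with $I_k$ and $\phi_k$ as in Step 1 of Appendix B. For $a\in\{0,1\}$ and independent uniform phases $\theta_k\in[0,2\pi)$, let

$$h(x)=\frac\sigma2\sum_k\phi_k(x_1)\sin(ax_1/\sigma+\theta_k).$$

For small $\sigma$ these functions are admissible with a common $\beta$. As $\sigma\to0$, we have $C(h)_{11}=a/16+o(1)$, uniformly in the phases.

With probability at least $1-M^2/(2K)=19/20$, the first coordinates of the $M$ points lie in distinct intervals. On that event the data have the same distribution for $a=0$ and $a=1$. Averaging over $a$ and the phases, the expected error is at least $\frac{19}{20}\cdot\frac1{32}-o(1)$, which exceeds $1/40$ for small $\sigma$. ∎
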